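\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of non-convergence for the Langlie procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Langlie procedure is a classical design for sensitivity testing whose inputs tend to cluster near the median of the sensitivity distribution. Christensen showed in 2024 that the inputs nevertheless have probability zero of converging to any quantile inside the testing interval. That proof rests on a stochastic comparison with a reflected random walk. We give a short, self-contained proof, in which the comparison is replaced by the fact that the probabilities of disjoint events sum to at most one. The argument applies to every distribution function.
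\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Langlie procedure, sensitivity testing, almost sure convergence}

\section{Introduction}

In a sensitivity test, specimens are exposed one at a time to a stimulus, and the experimenter records only whether each of them responds. Write $X_n$ for the input, or stimulus level, of trial $n$, and set $Y_n=+1$ for a success and $Y_n=-1$ for a failure. Each input is a function of the earlier outcomes. The responses are governed by a distribution function $F$, in the sense that
\begin{equation}\label{eq:model}
    \prob(Y_n=+1\mid Y_1,\dots,Y_{n-1})=F(X_n),\qquad n\geq 1.
\end{equation}
The quantities of interest are the quantiles $\xi_{100q}=F^{-1}(q)=\inf\{x:F(x)\geq q\}$, where $0<q<1$. By right-continuity, $F(\xi_{100q})\geq q$.

We study the design of \citet{langlie1962}, as formulated by \citet{christensen2024}. Fix bounds $a<b$ and start from $X_1=(a+b)/2$. Put $S_n=Y_1+\dots+Y_n$. There is \emph{balance} at an index $i\in\{1,\dots,n-1\}$ when trials $i+1,\dots,n$ contain as many successes as failures, that is, when $S_i=S_n$. Let $\tau_n$ be the largest such index, with $\tau_n=0$ if there is none. The design is
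\begin{equation}\label{eq:design}
    X_{n+1}=\begin{cases}
        (X_{\tau_n}+X_n)/2 & \text{if } \tau_n>0,\\
        (a+X_n)/2 & \text{if } \tau_n=0 \text{ and } Y_n=+1,\\
        (X_n+b)/2 & \text{if } \tau_n=0 \text{ and } Y_n=-1.
    \end{cases}
\end{equation}

In the competing design of \citet{robbins1951}, the inputs converge almost surely to the target quantile under mild conditions \citep{blum1954}, so the last input is itself a nonparametric estimator. The Langlie design is harder to analyze because of its long memory, and \citet{christensen2023} developed large-sample theory for a Markovian substitute. For the design~\eqref{eq:design} itself, \citet[Theorem~3.1]{christensen2024} showed that convergence to a quantile in $(a,b)$ has probability zero. That proof, the only one we know of, first reduces the problem to the unboundedness of $(S_n)$. Three lemmas follow: a coupling of $|S_n|$ with a reflected random walk, a passage from the stochastic ordering of running maxima to probabilities of boundedness, and a recurrence property of the reflected walk. The choice of that walk's parameter requires $F(a)>0$ and $F(b)<1$.

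In this paper we keep Christensen's reduction, which is reproved in Section~\ref{sec:property}, and replace all three lemmas by the single line~\eqref{eq:key}. The idea is to look only one step beyond the highest level that $(S_n)$ visits infinitely often. No auxiliary process is needed, and neither is any condition on $F$. The line~\eqref{eq:key} is a standard first-occurrence computation, of the kind that underlies the conditional Borel--Cantelli lemma of \citet{levy1937}; see also \citet{chen1978}. We do not assume that lemma.

\section{An elementary property of the Langlie procedure}\label{sec:property}

Whenever the walk $(S_n)$ reaches a new level, the input moves halfway to $a$ or to $b$. This observation and the following deterministic consequence are due to \citet{christensen2024}.

\begin{proposition}\label{prop:bounded}
    On any sample path with $X_n\to\xi\in(a,b)$, the sequence $(S_n)$ is bounded.
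\end{proposition}

\begin{proof}
    If $\tau_n=0$, then $2X_{n+1}-X_n\in\{a,b\}$. Since $2X_{n+1}-X_n\to\xi$, this happens for only finitely many $n$. For every other $n$, the sum $S_n$ repeats an earlier value.
\end{proof}

\section{A direct proof of non-convergence}\label{sec:proof}

A bounded walk must turn back from some level infinitely often. We now show that the success probabilities are too large to allow this.

\begin{theorem}\label{thm:main}
    Let $(X_n,Y_n)_{n\geq1}$ satisfy \eqref{eq:model} and \eqref{eq:design}, where $F$ is any distribution function. If $q\in(0,1)$ and $\xi=F^{-1}(q)$ lies in $(a,b)$, then $\prob(X_n\to\xi\text{ as }n\to\infty)=0$.
\end{theorem}

\begin{proof}
    For $r\geq1$, let
    \[
        I_r=\{n\geq r: S_n=S_r=\max(S_r,\dots,S_n)\}
    \]
    be the set of times at which the walk is at level $S_r$ and has not exceeded it since time $r$. A success just after such a time takes the walk above $S_r$, so the events $\{n\in I_r,\ Y_{n+1}=+1\}$, $n\geq r$, are disjoint. As $\{n\in I_r\}$ is determined by $Y_1,\dots,Y_n$, equation~\eqref{eq:model} gives
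    \begin{equation}\label{eq:key}
        \E\sum_{n\in I_r}F(X_{n+1})=\sum_{n\geq r}\prob(n\in I_r,\ Y_{n+1}=+1)\leq1.
    \end{equation}
    Hence, on almost every path, $\sum_{n\in I_r}F(X_{n+1})<\infty$ for all $r$.

    Suppose that $X_n\to\xi$ on such a path. By Proposition~\ref{prop:bounded}, the walk has a highest level $m$ that it visits infinitely often, and we can choose $r\geq2$ with $S_r=m$ and $S_n\leq m$ for all $n\geq r-1$. Then $I_r=\{n\geq r:S_n=m\}$ is infinite, so
    \begin{equation}\label{eq:zero}
        F(X_{n+1})\to0\quad\text{as } n\to\infty \text{ through } I_r.
    \end{equation}
    If $F(x)>0$ for some $x<\xi$, this is a contradiction, because eventually $F(X_{n+1})\geq F(x)$.

    Otherwise $F$ vanishes below $\xi$, so outside a further null set every success occurs at an input of at least $\xi$. Every trial $n\in I_r$ is a success, since $S_{n-1}\leq m=S_n$. For $n\in I_r\setminus\{r\}$ we also have $\tau_n\in I_r$, whence $X_{n+1}=(X_{\tau_n}+X_n)/2\geq\xi$. Thus $F(X_{n+1})\geq q$ for these $n$, which again contradicts~\eqref{eq:zero}.
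\end{proof}

\begin{remark}
    The last paragraph of the proof is unnecessary when $F(a)>0$, as in Christensen's argument, or when $F$ is continuous at $\xi$. It serves only to include distributions whose support begins with an atom at $\xi$. It is also the only place where the first line of~\eqref{eq:design} is used. For all other $F$, the theorem therefore holds regardless of which earlier input is averaged with $X_n$ when there is balance.
\end{remark}

For the practitioner, Theorem~\ref{thm:main} means that the next input $X_{N+1}$ after $N$ trials is never a strongly consistent estimator of a quantile in $(a,b)$. This remains so when the bounds are wide enough that failure at $a$ and success at $b$ are certain. Like the original theorem, the result concerns convergence of sample paths, and makes no claim about convergence in probability.

\begin{thebibliography}{9}

\bibitem[Blum(1954)]{blum1954}
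J.~R. Blum.
\newblock Approximation methods which converge with probability one.
\newblock \emph{The Annals of Mathematical Statistics}, 25:382--386, 1954.

\bibitem[Chen(1978)]{chen1978}
L.~H.~Y. Chen.
\newblock A short note on the conditional Borel--Cantelli lemma.
\newblock \emph{The Annals of Probability}, 6:699--700, 1978.

\bibitem[Christensen(2024)]{christensen2024}
D.~Christensen.
\newblock Revisiting the Langlie procedure.
\newblock arXiv:2407.11725, 2024.

\bibitem[Christensen et~al.(2023)Christensen, Stoltenberg, and Hjort]{christensen2023}
D.~Christensen, E.~A. Stoltenberg, and N.~L. Hjort.
\newblock Asymptotic properties of adaptive designs through differentiability in quadratic mean.
\newblock arXiv:2312.13387, 2023.

\bibitem[Langlie(1962)]{langlie1962}
H.~J. Langlie.
\newblock A reliability test for ``one-shot'' items.
\newblock Technical Report U-1792, Aeronutronic Division, Ford Motor Company, Newport Beach, CA, 1962.

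\bibitem[L\'evy(1937)]{levy1937}
P.~L\'evy.
\newblock \emph{Th\'eorie de l'addition des variables al\'eatoires}.
\newblock Gauthier-Villars, Paris, 1937.

\bibitem[Robbins and Monro(1951)]{robbins1951}
H.~Robbins and S.~Monro.
\newblock A stochastic approximation method.
\newblock \emph{The Annals of Mathematical Statistics}, 22:400--407, 1951.

\end{thebibliography}

\end{document}
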